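\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumerate,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A short proof of the $1/4$ guarantee for maximizing a DR-submodular
function over a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative $L$-smooth DR-submodular function can be maximized within a factor
of $1/4$ over any convex subset of $[0,1]^n$ that contains the origin.
\citet{dlwxz} obtain this ratio with additive error $O(nL/\ln^2T)$ after $T$
Frank-Wolfe iterations. We give a short, self-contained proof of their theorem.
Once the iterates are written as weighted averages, the analysis consists of one
chain of inequalities for a tangent plane and the expansion of one product. The
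proof applies to the last iterate and to every choice of weights, so it also gives
the known error $O(nL/T)$ for equal weights.
\end{abstract}

\section{Introduction}
We consider the problem of approximating
\[
x^*\in\arg\max_{x\in P}F(x),
\]
where $F$ is differentiable on $[0,1]^n$. Vectors are compared coordinatewise,
$\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and
\[
\ell_x(y):=F(x)+\langle\nabla F(x),y-x\rangle
\]
is the tangent plane of $F$ at $x$. The assumptions are the following.
\begin{enumerate}[(i)]
\item The set $P\subseteq[0,1]^n$ is convex and contains $\mathbf 0$.
\item $F$ is $L$-smooth on $P$. Only the lower estimate is needed:
\[
F(y)\ge \ell_x(y)-\frac L2\|y-x\|^2,\qquad x,y\in P.
\]
\item On the whole cube, $F$ is non-negative and DR-submodular:\footnote{This is
the standard definition. In \citet{dlwxz} it is misprinted with the order of $x$
and $y$ reversed.}
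\[
x\le y\ \Longrightarrow\ \nabla F(x)\ge\nabla F(y).
\]
\item Oracles return the gradient of $F$ at any point of $P$, and a maximizer over
$P$ of any linear function.
\end{enumerate}
The function need not be monotone and the set need not be down-closed. See
\citet{bian} for applications.

The guarantees known for this problem take the form
$F(x)\ge\alpha F(x^*)-\beta$. \citet{durr} obtained $\alpha=1/(3\sqrt3)$, and the
main theorem of \citet{dlwxz} is that $T$ iterations of their algorithm
\textsc{FW-Dis} give
\begin{equation}\label{eq:goal}
\alpha=\frac14,\qquad \beta=O\left(\frac{nL}{\ln^2T}\right).
\end{equation}
\citet{du} reached the same ratio in polynomial time. \citet{mf} analyzed a
variant with constant step size and proved that no sub-exponential time algorithm
improves the ratio by a constant. \citet{pqa} extended the variant to stochastic
oracles, and \citet{zhang} obtained $1/4$ by a different algorithm, gradient ascent
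on an auxiliary function defined by an integral.

The Frank-Wolfe analyses of \citet{dlwxz}, \citet{du} and \citet{mf} share three
preliminary steps. These are a gradient inequality of \citet{hassani}, a lower
bound on $F(x\vee x^*)$ that goes back to \citet{fns}, and a lemma that tracks the
coordinates of the iterates. They differ in how they then reach $1/4$.
\citet{dlwxz} use a Lyapunov function and distinguish cases according to its sign,
which proves the bound for the best iterate, although it is stated for the last
one. \citet{du} designs a continuous-time algorithm and discretizes it in a second
phase. \citet{mf} solve a recurrence by induction and estimate the solution from
below by $1/4-3\eta$, where $\eta$ is the step size.

This note proves (\ref{eq:goal}), for the last iterate of \textsc{FW-Dis} itself,
with less work. The coordinate bound is read off from the formula for a weighted
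average. The two imported inequalities are replaced by a single chain through two
explicit points (Lemma~\ref{lem:tangent}). The last stage becomes the identity
\[
(s+\delta)(sa+\delta b)=s^2a+\delta s(a+b)+\delta^2b,
\]
whose three terms are the old potential, the gain, and a non-negative remainder
(Lemma~\ref{lem:step}). No cases, recurrence solving or passage to continuous time
are needed, and no result is quoted.

Several ingredients are not new. The inequality in Lemma~\ref{lem:tangent} is what
the results of \citet{hassani} and \citet{fns} give together
\citep[Section~3.5]{du}, and like them it rests on concavity along non-negative
directions. Weighting $F$ by a square, as we do, is the idea behind the Lyapunov
functions of \citet{dlwxz} and \citet{du}, which are the closest earlier works.
The averaged form of the Frank-Wolfe method and the non-negativity of its gap are
standard in convex optimization \citep{jaggi,fg}. Our contribution is the shorter
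argument.

Section~\ref{sec:fw} contains the algorithm and the whole proof.
Section~\ref{sec:end} treats feasible sets that do not contain the origin.

\section{The Frank-Wolfe algorithm}\label{sec:fw}
Fix weights $\delta_0,\ldots,\delta_{T-1}\ge0$ with sum $1$, and put
\[
s_j:=1+\sum_{i<j}\delta_i,\qquad\text{so that}\qquad s_0=1,\quad s_T=2.
\]

\begin{algorithm}[H]
\caption{Frank-Wolfe in averaged form}\label{alg:fw}
\begin{algorithmic}[1]
\State $x_0=\mathbf 0$
\For{$j=0,\ldots,T-1$}
\State choose $v_j\in\arg\max_{v\in P}\langle\nabla F(x_j),v\rangle$
\State $x_{j+1}=(s_jx_j+\delta_jv_j)/s_{j+1}$
\EndFor
\State \textbf{return} $x_T$
\end{algorithmic}
\end{algorithm}

We make two comments.
\begin{enumerate}[(1)]
\item The point $x_j$ is the average of $\mathbf 0$, with weight $1$, and of the
points $v_i$, $i<j$, with weights $\delta_i$. Hence $x_j\in P$ and
\begin{equation}\label{eq:avg}
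x_j=\frac1{s_j}\sum_{i<j}\delta_iv_i\le\left(1-\frac1{s_j}\right)\mathbf 1 .
\end{equation}
\item \textsc{FW-Dis} is the case of the \emph{harmonic weights}
$\delta_j=1/((j+1)H_T)$, where $H_j=\sum_{k=1}^j1/k$. Indeed, these weights give
$s_j=1+H_j/H_T$. \textsc{FW-Dis} defines times $t_j$ by $1/(1+t_j)=1-\ln s_j$, and
moves to the convex combination of $x_j$ and $v_j$ in which $x_j$ has coefficient
\[
\exp\left(\frac1{1+t_{j+1}}-\frac1{1+t_j}\right)=\frac{s_j}{s_{j+1}}.
\]
Thus its iterate $x(t_j)$ is our $x_j$. It returns its best iterate, whose value is
at least $F(x_T)$.
\end{enumerate}

\subsection{Analysis}
\subsubsection{One lemma on tangent planes}
If $a\le b$ are points of the cube, then $\langle\nabla F(a+t(b-a)),b-a\rangle$ is
non-increasing in $t\in[0,1]$ by (iii). So $F$ is concave on every segment with
comparable endpoints. In particular, $\ell_x\ge F$ at every point of the cube that
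is comparable with $x$.

\begin{lem}\label{lem:tangent}
Let $x,y\in[0,1]^n$ and $\theta\in[0,1]$, with $x\le\theta\mathbf 1$. Then
$\ell_x(x)+\ell_x(y)\ge(1-\theta)F(y)$.
\end{lem}
\begin{proof}
Write $x=\theta z$ with $z\in[0,1]^n$, and consider the points of the cube
\[
u=(1-\theta)y+\theta(y\vee z),\qquad w=\theta(y\wedge z).
\]
They satisfy $w\le x\le u$ and $u+w=x+y$. Since $\ell_x$ is affine, and $F$ is
non-negative and concave on the segment from $y$ to $y\vee z$,
\[
\ell_x(x)+\ell_x(y)=\ell_x(u)+\ell_x(w)\ge F(u)+F(w)\ge(1-\theta)F(y).\qedhere
\]
\end{proof}

\subsubsection{Bounding the gain of one iteration}
\begin{lem}\label{lem:step}
For $j=0,\ldots,T-1$,
\[
s_{j+1}^2F(x_{j+1})-s_j^2F(x_j)\ge\delta_jF(x^*)-\frac{nL}2\delta_j^2 .
\]
\end{lem}
\begin{proof}
Omit the index $j$, use a prime for the index $j+1$, and let $\ell=\ell_x$. The
point $v$ maximizes $\ell$ over $P$. Comparing it with $x$ gives
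$\ell(v)\ge F(x)\ge0$. Comparing it with $x^*$, and applying
Lemma~\ref{lem:tangent} with $\theta=1-1/s$ as (\ref{eq:avg}) allows, gives
$s(\ell(x)+\ell(v))\ge F(x^*)$. The vector $s'(x'-x)=\delta(v-x)$ has squared norm
at most $n\delta^2$, so by (ii),
\begin{align*}
(s')^2F(x')+\frac{nL}2\delta^2\ \ge\ (s')^2\ell(x')
&=(s+\delta)\bigl(s\,\ell(x)+\delta\,\ell(v)\bigr)\\
&=s^2F(x)+\delta s\bigl(\ell(x)+\ell(v)\bigr)+\delta^2\ell(v)\\
&\ge s^2F(x)+\delta F(x^*).\qedhere
\end{align*}
\end{proof}

\subsubsection{Approximation ratio and convergence rate}
\begin{thm}\label{thm:main}
Under (i)--(iv), for any non-negative weights with sum $1$,
Algorithm~\ref{alg:fw} returns $x_T\in P$ with
\begin{equation}\label{eq:main}
F(x_T)\ge\frac14F(x^*)-\frac{nL}8\sum_{j=0}^{T-1}\delta_j^2 .
\end{equation}
In particular, the last iterate of \textsc{FW-Dis} satisfies
\[
F(x_T)\ge\frac14F(x^*)-\frac{nL}{4\ln^2(T+1)},
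\]
and the error is at most $\varepsilon$ for
$T=\bigl\lceil e^{\sqrt{nL/\varepsilon}}\bigr\rceil$. With equal weights
$\delta_j=1/T$, the error is at most $nL/(8T)$.
\end{thm}
\begin{proof}
Adding the $T$ inequalities of Lemma~\ref{lem:step} gives
\[
4F(x_T)-F(x_0)\ge F(x^*)-\frac{nL}2\sum_{j=0}^{T-1}\delta_j^2,
\]
and (\ref{eq:main}) follows because $F(x_0)\ge0$. For harmonic weights,
$\sum_j\delta_j^2=H_T^{-2}\sum_{k=1}^Tk^{-2}\le2/\ln^2(T+1)$. For equal weights,
$\sum_j\delta_j^2=1/T$.
\end{proof}

\section{Conclusions}\label{sec:end}
The same proof gives the extension in the closing section of \citet{dlwxz}, where
$P$ need not contain the origin. Start from any $x_0\in P$ and let
$m=\|x_0\|_\infty$. Then (\ref{eq:avg}) becomes
\[
x_j=\frac1{s_j}\Bigl(x_0+\sum_{i<j}\delta_iv_i\Bigr)
\le\left(1-\frac{1-m}{s_j}\right)\mathbf 1 .
\]
Taking $\theta=1-(1-m)/s_j$ in Lemma~\ref{lem:tangent} replaces $F(x^*)$ by
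$(1-m)F(x^*)$ in Lemma~\ref{lem:step}. Summing over $j$, we get
\[
F(x_T)\ge\frac14F(x_0)+\frac{1-m}4F(x^*)-\frac{nL}8\sum_{j=0}^{T-1}\delta_j^2 .
\]

The proof also shows where the earlier case distinction came from. \citet{dlwxz}
in effect replace $\ell(v)$ by its lower bound $F(x^*)/s-F(x)$ in both places where
it occurs in the expansion. The remainder $\delta^2\ell(v)$ then turns into a term
of unknown sign. Left as it is, the remainder is non-negative for every step size.

\end{document}
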